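# A Hybrid Gauss-Newton Structured BFGS Method with the Optimal Dimension-Independent Order at Nondegenerate Zero Residual Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid Gauss-Newton structured BFGS method of Zhou and Chen converges globally on a bounded level set, and quadratically at a zero residual solution where the Jacobian has full column rank. We determine how far this quadratic rate can be raised, independently of the dimension, when an integer number $N$ of residual evaluations is allowed per Jacobian evaluation. We give a method that retains their global and nonzero residual theorems and has, at such a solution, R-order at least
$$\Lambda_1=\sqrt6,\qquad \Lambda_N=\tfrac12\Big(N+2+\sqrt{(N+2)^2-8}\Big)\quad(N\ge2)$$
per Jacobian evaluation. The case $N=1$ has the same asymptotic evaluation cost as the original method and requires Lipschitz third derivatives. The cases $N\ge2$ require no extra smoothness. We then prove a matching bound for all deterministic methods, with arbitrary memory and adaptive evaluations. For fixed $N$ and large $n$, none can guarantee an order above $\Lambda_N+O(E^{-n})$ on real analytic problems in $n$ variables, where $E>1$ depends only on $N$.

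**Keywords.** Nonlinear least squares, Gauss-Newton method, structured BFGS method, global convergence, optimal order of convergence.

**AMS subject classification.** 65K05, 65H10, 65Y20

## 1 Introduction

We consider the problem
$$\min f(x)=\tfrac12\|r(x)\|^2,\qquad x\in R^n,\tag{1.1}$$
where $r:R^n\to R^m$ is twice continuously differentiable with Jacobian $J$. We write
$$g=J^Tr,\qquad S=\sum_{i=1}^m r_i\nabla^2r_i,\qquad \nabla^2f=J^TJ+S.$$
A subscript $k$ indicates evaluation at the iterate $x_k$, and $K^\dagger$ is the pseudoinverse of $K$.

Hybrid methods, such as that of Fletcher and Xu [5], take Gauss-Newton steps when the residual appears to vanish and quasi-Newton steps otherwise. Zhou and Chen [14] designed a hybrid in which $S$ is approximated by a BFGS matrix. They proved that $\liminf\|g_k\|=0$ on a bounded level set. At a nondegenerate limit $x^*$ they obtained quadratic convergence if $r(x^*)=0$, and superlinear convergence, for suitable parameters and Lipschitz Hessians, if $S(x^*)$ is positive definite. Wang, Li and Qi [10] obtained conclusions of the same kind with a modified BFGS update.

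We ask what the best rate for zero residual problems is. Since iterations can be grouped at will, the rate must be measured against evaluations. By a *method* we mean a deterministic procedure whose $j$th evaluation is either $r(q_j)$ or $J(q_j)$. The kind of evaluation and the point $q_j$ may depend in any way on the earlier answers. After $j$ evaluations the method holds an approximation $\hat x_j$, and it has used $N_r(j)$ residuals and $N_J(j)$ Jacobians. For a run converging to $x^*$ we define
$$\text{ratio}=\limsup_{j\to\infty}\frac{N_r(j)}{N_J(j)},\qquad \text{order}=\liminf_{j\to\infty}\big|\log\|\hat x_j-x^*\|\big|^{1/N_J(j)}.\tag{1.2}$$
Linear algebra is not counted. The theorem of [14] corresponds to ratio 1 and order 2.

Three devices are known to give higher orders in every dimension.

- Shamanskii [9] uses one Jacobian for $N$ steps and obtains order $N+1$. Fan [4] gave a Levenberg-Marquardt version.
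- King [7] and Werner [11] evaluate the Jacobian halfway between the iterate and a predicted solution, and obtain order $1+\sqrt2$ with ratio 1. The Gauss-Newton version goes back to Bartish; see [1] for a recent local analysis.
- Cordero, Hueso, Martínez and Torregrosa [3] add one step to Jarratt's method [6]. For smooth square systems this gives local order 6 from two residuals and two Jacobians.

Further steps with a frozen matrix can be appended to the last two schemes. Table 1 compares the resulting orders with ours.

*Table 1: Order per Jacobian evaluation with ratio $N$.*

| | General $N$ | $N=1$ | $N=2$ | $N=3$ | $N=4$ |
|---|---|---|---|---|---|
| Shamanskii | $N+1$ | 2 | 3 | 4 | 5 |
| King-Werner type | root of $t^2=(N+1)t+1$ | 2.414 | 3.303 | 4.236 | 5.193 |
| Jarratt type | $\sqrt{4N+2}$ | 2.449 | 3.162 | 3.742 | 4.243 |
| This paper | $\Lambda_N$ | 2.449 | 3.414 | 4.562 | 5.646 |

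Limits on the order were studied for scalar equations by Brent, Winograd and Wolfe [2] and by Kung and Traub [8], and for operator equations with a prescribed type of information by Woźniakowski [12]. The recent lower complexity bounds of Yudin and Gasnikov [13] concern methods that satisfy a span condition, and do not count additional residual evaluations. We know of no earlier sharp bound for systems when residuals and Jacobians can be requested separately and adaptively. The difficulty is that special positions of the evaluation points cancel error terms, as in the last two schemes above, and every combination of such cancellations must be controlled.

Section 2 gives a globally convergent hybrid method of ratio $N$ and order at least $\Lambda_N$ at zero residual solutions with full column rank. For $N\ge2$ this exceeds all the other orders in Table 1. For $N=1$, where we assume Lipschitz third derivatives, the local scheme is that of [3] adapted to (1.1), and the new fact is its optimality. Section 3 proves for every $N$ that, as $n\to\infty$, no method of ratio at most $N$ can guarantee a higher order, even on analytic problems.

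## 2 Algorithm and convergence analysis

The design rests on the following standard estimate.

**Lemma 2.1.** *Let $r(x^*)=0$ and let $J^*=J(x^*)$ have full column rank. There is a constant $C$ such that, for $w$ near $x^*$ and $K$ near $J^*$,*
$$\|w-K^\dagger r(w)-x^*\|\le C\big(\|K-J^*\|+\|w-x^*\|\big)\|w-x^*\|.$$

*Proof.* Here $K^\dagger K=I$ and $K^\dagger$ is bounded. The vector on the left equals $K^\dagger(K(w-x^*)-r(w))$, and $r(w)=J^*(w-x^*)+O(\|w-x^*\|^2)$. □

Thus a Jacobian that will be used several times should be evaluated as close to $x^*$ as possible. As in [7, 11], the previous Jacobian predicts $x^*$ without any new evaluation. For $N\ge2$ we evaluate the next Jacobian at the predicted point itself rather than at the midpoint.

**Definition 2.1.** A *cycle* takes a point $x$, with $r(x)$ known, and computes $x_+$ and $r(x_+)$ as follows.

(i) Let $N\ge2$, and let $K$ be a stored $m\times n$ matrix. Put $y=x-K^\dagger r(x)$, and replace $y$ by $x$ if $\|y-x\|^2>\|r(x)\|$. Set
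$$K_+=J(y),\qquad w_0=x,\qquad w_{i+1}=w_i-K_+^\dagger r(w_i)\quad(0\le i<N),\qquad x_+=w_N,$$
and store $K_+$ in place of $K$.

(ii) Let $N=1$. Put $F(\cdot)=J(x)^\dagger r(\cdot)$ and
$$d=-F(x),\qquad D=\tfrac32\big(F'(x+\tfrac23d)-I\big),$$
$$w=x+(I+D)^\dagger(I+\tfrac12D)d,\qquad x_+=w-(I+D)^\dagger F(w).$$

Cycle (i) uses one Jacobian and $N$ residuals. Cycle (ii) uses two of each.

We combine these cycles with the GN-SBFGS method of [14], which we recall. It starts with $B_0=J_0^TJ_0+A_0$, where $A_0$ is symmetric positive definite. It moves along $-B_k^{-1}g_k$ by Armijo backtracking from the unit step, with sufficient decrease parameter $\delta\in(0,1)$. Let
$$s_k=x_{k+1}-x_k,\qquad z_k=(J_{k+1}-J_k)^Tr_{k+1}\|r_{k+1}\|/\|r_k\|,$$
and fix $\epsilon>0$. If $z_k^Ts_k\ge\epsilon\|s_k\|^2$, then $A_{k+1}$ is the BFGS update of $A_k$ by $(s_k,z_k)$ and $B_{k+1}=J_{k+1}^TJ_{k+1}+A_{k+1}$. Otherwise $A_{k+1}=A_k$ and $B_{k+1}=J_{k+1}^TJ_{k+1}+\|r_{k+1}\|I$. In both cases $B_{k+1}\succeq J_{k+1}^TJ_{k+1}$.

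**Algorithm 2.1**

**Step 1.** Choose $x_0$, an integer $N\ge1$ and the parameters of the GN-SBFGS method. Set $K=0$.

**Step 2.** Start the GN-SBFGS method at the current iterate $\bar x$, and run it until an iterate $x$ satisfies $\|r(x)\|\le\frac12\|r(\bar x)\|$.

**Step 3.** Perform one cycle from the current iterate $x$.

**Step 4.** If $\|r(x_+)\|\le\frac12\|r(x)\|$, take $x_+$ as the next iterate and go to Step 3. Otherwise discard $x_+$ and go to Step 2.

**Remark 2.1.** Switching on the relative decrease of $f$ follows [5]. The sequence $\|r_k\|$ is nonincreasing. The algorithm stops if $r_k=0$, or if $g_k=0$ in Step 2. We consider infinite runs, and take $\hat x_j$ to be the latest iterate.

**Assumption A.** The level set $\Omega=\{x: f(x)\le f(x_0)\}$ is bounded.

Since $r$ is twice continuously differentiable, $J$ is then Lipschitz on an open ball containing $\Omega$, as required in [14].

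**Lemma 2.2.** [14, Theorems 2.1 and 2.3] *Under Assumption A, the GN-SBFGS method satisfies $\liminf\|g_k\|=0$. Suppose in addition that its iterates converge to a stationary point $x^*$ with $r(x^*)\ne0$, and that*
$$S(x^*)\succ0,\quad \text{each }\nabla^2r_i\text{ is Lipschitz near }x^*,\quad \epsilon\le\tfrac12\lambda_{\min}(S(x^*)),\quad \delta<\tfrac12.\tag{2.1}$$
*Then the convergence is superlinear.*

**Theorem 2.1.** *Under Assumption A, Algorithm 2.1 satisfies $\liminf\|g_k\|=0$. If moreover $x_k\to x^*$, $r(x^*)\neq0$ and (2.1) holds, then the convergence is superlinear.*

*Proof.* If $r_k\to0$, then $g_k\to0$ because $J$ is bounded on $\Omega$. Otherwise the residual norm is halved only finitely often, so some execution of Step 2 never ends. Lemma 2.2 applies to that execution. □

We turn to zero residual problems.

**Assumption B.**

(I) $\{x_k\}$ has an accumulation point $x^*$ such that $r(x^*)=0$ and $J^*=J(x^*)$ has full column rank.

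(II) If $N=1$, then $r$ has Lipschitz third derivatives near $x^*$.

**Lemma 2.3.** *Let Assumption B hold, and put $e=\|x-x^*\|$ and $e_+=\|x_+-x^*\|$.*

(i) *If $N\ge2$, then $K_+\to J^*$ and $e_+=o(e)$ as $e\to0$, uniformly in $K$. If $v=\max\{\|K-J^*\|,e\}$ is small and $v_+=\max\{\|K_+-J^*\|,e_+\}$, then*
$$v_+=O(ev),\qquad e_+=O\big(e^2(ev)^{N-1}\big).\tag{2.2}$$

(ii) *If $N=1$, then $e_+=O(e^6)$.*

*Proof.* (i) The safeguard gives $\|y-x\|\le\|r(x)\|^{1/2}\to0$. Hence $K_+\to J^*$, and Lemma 2.1 gives $e_+=o(e)$.

For small $v$ we have $K^\dagger r(x)=O(\|r(x)\|)$, so the safeguard is inactive. Lemma 2.1 gives $y-x^*=O(ev)$, so $K_+-J^*=O(ev)$ and $w_1-x^*=O(e^2)$. Each of the remaining $N-1$ steps multiplies the error by $O(ev+e^2)=O(ev)$. This proves (2.2).

(ii) For $x$ near $x^*$ we have $F'(x)=I$ and $F(x^*)=0$, and the Taylor remainders of $F$ are bounded uniformly in $x$. Put $s=x^*-x$, $F_2=F''(x)$ and $F_3=F'''(x)$. Then
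$$d=s+\tfrac12F_2[s,s]+\tfrac16F_3[s,s,s]+O(e^4),\qquad D=F_2[d]+\tfrac13F_3[d,d]+O(e^3).$$
In particular $d=s+O(e^2)$ and $I+D=F'(x^*)+O(e^2)$. Therefore
$$(I+D)(x^*-w)=s-d+D(s-\tfrac12d)=-\tfrac12F_2[s-d,s-d]+O(e^4)=O(e^4).$$
Finally, $(I+D)(x_+-x^*)=(I+D)(w-x^*)-F(w)=O(e^6)$. □

**Theorem 2.2.** *Under Assumption B, Algorithm 2.1 converges to $x^*$ with ratio $N$ and order at least $\Lambda_N$.*

*Proof.* Choose a ball about $x^*$ on which $\|r(x)\|\ge c\|x-x^*\|$ with $c>0$. A GN-SBFGS step from a point near $x^*$ has length $O(\|g_k\|)$, because $B_k\succeq J_k^TJ_k$. Together with Lemma 2.3, this shows that every step from a sufficiently small concentric ball ends in the first ball. Since $\|r_k\|$ decreases to zero, a late iterate in the first ball lies in the smaller one. Hence $x_k\to x^*$.

Every execution of Step 2 ends because $r_k\to0$. By Lemma 2.3, every late cycle is accepted. So eventually only cycles are performed, and the ratio is $N$. For $N=1$, Lemma 2.3(ii) gives order at least $\sqrt6$.

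Let $N\ge2$ and $\lambda=\Lambda_N$, so that $\lambda^2=(N+2)\lambda-2$. By Lemma 2.3(i), $v\to0$. After multiplying $e$ and $v$ by a large constant, (2.2) reads $v_+\le ev$ and $e_+\le e^2(ev)^{N-1}$. At a late cycle choose $\omega\in(0,1)$ with $v\le\omega$ and $e\le\omega^{\lambda-1}$. Since $2(\lambda-1)+(N-1)\lambda=\lambda(\lambda-1)$, the same bounds hold one cycle later with $\omega^\lambda$ in place of $\omega$. After $i$ further cycles, $e\le\omega^{(\lambda-1)\lambda^i}$. □

## 3 Optimality of the order

Let $\mathcal P_n$ be the class of real analytic maps $r:R^n\to R^n$ with $\|J(x)-I\|\le\frac12$ for all $x$. For such a map, $f$ has bounded level sets, and its only stationary point is the unique zero $x^*$ of $r$. By Theorems 2.1 and 2.2, Algorithm 2.1 has ratio $N$ and order at least $\Lambda_N$ throughout $\mathcal P_n$. The following converse extends to $m>n$ by appending zero residuals.

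**Theorem 3.1.** *For every integer $N\ge1$ there are constants $\mu\ge E>1$ with $E^N\mu=\Lambda_N$, and positive constants $c,C_0,n_0$, all depending only on $N$, with the following property. Let $n\ge n_0$ and $\theta=1+cE^{-n}$. For every deterministic method there is $r\in\mathcal P_n$ such that*
$$\|\hat x_j-x^*\|\ge\exp\big(-C_0\,\theta^jE^{N_r(j)}\mu^{N_J(j)}\big)\qquad\text{for all }j.\tag{3.1}$$
*In particular, if this run converges to $x^*$ with ratio at most $N$, its order is at most $\theta^{N+1}\Lambda_N=\Lambda_N+O(E^{-n})$.*

The proof has three parts. Lemma 3.1 reduces the claim to an interpolation problem, using the classical idea [2, 12] of perturbing $r$ by functions that the previous evaluations cannot detect. Lemma 3.2 bounds the progress made by one residual evaluation and the Jacobian evaluations that follow it. Lemma 3.3 combines these bounds through a potential function.

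Let $\mathcal A$ be the algebra of bounded holomorphic functions on $\{x+iy: x,y\in R^n,\ \|y\|<2\}$ that are real on $R^n$, with the supremum norm. By Cauchy's estimate, $\|\nabla F(x)\|\le\|F\|/2$ on $R^n$. For real $q,w$ with $\|w\|\le1$, the function $\sin(w^T(x-q))$ has norm less than 4.

We call $q_i$ a *residual point* or a *Jacobian point* according to the kind of the $i$th evaluation. Let $\mathcal N_j$ consist of those $F\in\mathcal A$ that vanish at the residual points and have zero gradient at the Jacobian points among $q_1,\dots,q_j$. Put
$$U_j(x)=\sup\{|F(x)|:F\in\mathcal N_j,\ \|F\|\le1\}.$$
Then $U_j$ is $\frac12$-Lipschitz and $U_{j+1}\le U_j\le U_0=1$. A product of squared sines shows that $U_j(x)>0$ for $x\notin\{q_1,\dots,q_j\}$.

Once $x^*$ is fixed, we call $F$ *normalized* if $F(x^*)=1$, and we then call $\log\|F\|\ge0$ its *cost*. The number $h_j=-\log U_j(x^*)$ is the infimum of the costs in $\mathcal N_j$.

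**Lemma 3.1.** *Let $n\ge2$. For every method there is $r\in\mathcal P_n$ such that*
$$\|\hat x_j-x^*\|\ge10^{-j-2}e^{-h_j}\qquad(j\ge0).\tag{3.2}$$
*Moreover, for each $j\ge1$ there is a normalized $T_j\in\mathcal A$ that vanishes at $q_1,\dots,q_j$ and has cost at most $h_{j-1}+\Delta_j$, where*
$$\Delta_j=5j^2+\sum_{0\le i\le j-n}h_i.\tag{3.3}$$

*Proof.* Start with $r^{(0)}(x)=x$ and $\xi_0=0$. Suppose that $r^{(j-1)}\in\mathcal P_n$ has the zero $\xi_{j-1}$ and agrees with the first $j-1$ answers. These answers determine $q_j$ and $\hat x_{j-1}$. Put $u_j=10^{-j}U_{j-1}(\xi_{j-1})$.

Choose a unit vector $w_j$ orthogonal to the at most $n-1$ vectors $q_i-\xi_{j-1}$ with $\max\{1,j-n+2\}\le i\le j$. Choose its sign so that $\xi_j=\xi_{j-1}+u_jw_j$ satisfies $\|\xi_j-\hat x_{j-1}\|\ge u_j$. By the Lipschitz property,
$$0.95\,U_{j-1}(\xi_{j-1})\le U_{j-1}(\xi_j)\le1.05\,U_{j-1}(\xi_{j-1}).$$
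Take $F_j\in\mathcal N_{j-1}$ with $\|F_j\|\le1$ and $|F_j(\xi_j)|\ge0.9\,U_{j-1}(\xi_{j-1})$. Answer the $j$th evaluation with
$$r^{(j)}(x)=r^{(j-1)}(x)-r^{(j-1)}(\xi_j)F_j(x)/F_j(\xi_j).$$
This map vanishes at $\xi_j$ and preserves the earlier answers. Since $\|r^{(j-1)}(\xi_j)\|\le\frac32u_j$, the increment has supremum norm at most $2\cdot10^{-j}$, and its Jacobian has norm at most $10^{-j}$ on $R^n$. Thus $r^{(j)}\in\mathcal P_n$.

We also have $u_{j+1}\le u_j/9$, so $\|\xi_j-\xi_i\|\le u_i/8$ for $1\le i\le j$. Hence $w_i^T(\xi_j-q_i)\ge7u_i/8>0$. This gives $U_j(\xi_j)>0$, and the construction continues.

The maps $r^{(j)}$ converge to some $r\in\mathcal P_n$ that agrees with all answers and has the zero $x^*=\lim\xi_j$. From $\|x^*-\xi_j\|\le\frac98u_{j+1}$ we get $U_j(x^*)\le1.1\,U_j(\xi_j)$, and so $u_{j+1}\ge10^{-j-1}e^{-h_j}/1.1$. Since $\|\hat x_j-x^*\|\ge\frac78u_{j+1}$, (3.2) follows.

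Finally, $Q_j(x)=\sin(w_j^T(x-\xi_{j-1}))$ vanishes at the points $q_i$ used to choose $w_j$, and $Q_j(x^*)\ge u_j/2$. Its normalization has cost at most $\log(8/u_j)\le h_{j-1}+5j$. Put $T_j=1$ for $j\le0$ and $T_j=T_{j-n+1}Q_j/Q_j(x^*)$ for $j\ge1$. Adding the costs of the factors gives the stated bound. □

From now on we fix the run given by Lemma 3.1. We describe its progress by two numbers $l$ and $a$, which play the roles of the logarithmic accuracies of the solution and of its Jacobian.

**Definition 3.1.** A pair $(l,a)$ with $l\ge a\ge0$ is *admissible at time $j$* if there are normalized functions $H,\Phi\in\mathcal A$, called *witnesses*, of costs at most $l$ and $a$ respectively, such that:

(i) $H\in\mathcal N_j$, and $\Phi$ vanishes at the Jacobian points among $q_1,\dots,q_j$;

(ii) if $l<2a$, then $\Phi$ vanishes at all of $q_1,\dots,q_j$, and $|H(x)-1|\le\frac14$ whenever $\|x-x^*\|\le e^{-l/2}$.

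The pair $(0,0)$ is admissible at time 0, with $H=\Phi=1$. Adding a positive multiple of $(2,1)$ preserves admissibility. With $\bar l=\max\{l,2a\}$, we define the *outcomes* of $(l,a)$ by Table 2.

*Table 2: Outcomes of one residual evaluation followed by $b$ Jacobian evaluations.*

| $b$ | $O_b$ | $O_b'$ |
|---|---|---|
| 0 | $(l+a,\ a)$ | |
| 1 | $(l+\bar l,\ l+a)$ | $(\max\{2l+a,4a\},\ \bar l)$ |
| 2 | $(\max\{3l+a,l+4a\},\ \max\{2l+a,4a\})$ | $(2l+2\bar l,\ l+\bar l)$ |
| 3 | $(\max\{6l,5l+3a\},\ 2l+2\bar l)$ | $(7l,\ 3l)$ |
| 4 | $(10l,\ \max\{7l,5l+3a\})$ | |
| $\ge5$ | $((2b+2)l,\ 2bl)$ | |

**Lemma 3.2.** *There is an absolute constant $C$ with the following property. Let $(l,a)$ be admissible at time $j$. Suppose that evaluation $j+1$ is a residual and that the next $b\ge0$ evaluations are Jacobians. Then, for one of the outcomes $O$ in row $b$, the pair*
$$O+C\Delta\cdot(2,1),\qquad\text{where }\ \Delta=(b+1)\Delta_{j+1}+\Delta_{j+1+b},$$
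*is admissible at time $j+1+b$.*

*Proof.* Let $q$ be the new residual point and $z_1,\dots,z_b$ the new Jacobian points. Let $H,\Phi$ be witnesses at time $j$, and put
$$T=T_{j+1},\qquad Z_i=T_{j+1+i},\qquad (\tau_i,\psi_i)=(T(z_i),\Phi(z_i)).$$
Costs below are upper bounds, stated up to an additive term $O(\Delta)$. In particular $T$ has cost $l$.

Every multiple of $T^2$ or $T\Phi$ lies in $\mathcal N_{j+1}$. For $b=0$, the witnesses $T\Phi$ and $\Phi$ give $O_0$. We proceed by induction on $b$.

Give the monomial $t^i\varphi^k$ the *weight* $il+ka$, and give a polynomial the largest weight of its monomials. Call a polynomial $P(t,\varphi)$ of bounded degree *good* if

- it lies in the ideal generated by $t^2$ and $t\varphi$;
- its gradient vanishes at each $(\tau_i,\psi_i)$;
- its coefficients and $1/P(1,1)$ are bounded.

Then $P(T,\Phi)/P(1,1)$ lies in $\mathcal N_{j+1+b}$, and its cost is the weight of $P$. We identify polynomials with these normalized compositions.

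Two observations take care of Definition 3.1(ii). First, it is vacuous for the primed outcomes. Second, *to obtain $O_b$ it suffices to find a good polynomial whose weight is at most the first component of $O_b$*. Indeed, take $Z_b$ as the second witness. It vanishes at all points so far. By Lemma 3.1 and induction, its cost is the largest first component in row $b-1$, which is the second component of $O_b$. The good polynomial differs from 1 by at most $\frac14$ on a ball about $x^*$ of radius $e^{-l-O(\Delta)}$. This is enough, since the first component of $O_b$ is at least $2l$.

For $b=1,2,3$ we obtain a uniform constant by compactness. If none existed, there would be a sequence of instances for which the assertion fails with $C=1,2,3,\dots$. Pass to a subsequence on which the finitely many real parameters used below converge in $[-\infty,\infty]$ and each case distinction has a fixed answer. It suffices to prove the assertion with a bounded $C$ along this subsequence. The word "bounded" refers to its tail, and $\alpha\approx\beta$ means that $\alpha$ and $\beta$ have the same finite limit.

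There are three types of points $z_i$.

- *Outer*: $\psi_i\not\approx1$. Put $G_i=(\varphi-\psi_i)/(1-\psi_i)$, of weight $a$.
- *Middle*: $\psi_i\approx1$ and $\tau_i\not\approx1$. Put $G_i=(t-\tau_i)/(1-\tau_i)$ and $L_i=(\psi_it-\tau_i\varphi)/(\psi_i-\tau_i)$, both of weight $l$.
- *Central*: $\psi_i\approx\tau_i\approx1$.

The factors $G_i,L_i$ have bounded coefficients, equal 1 at $(1,1)$ and vanish at $(\tau_i,\psi_i)$. The factor $L_i$ also vanishes at the Jacobian points among $q_1,\dots,q_j$, where $T=\Phi=0$. We further put $\nu_i(t)=(t-\tau_i)/(1+|\tau_i|)$, which converges to a nonzero polynomial.

If no point is outer, the polynomial $\chi(\varphi)=1-\prod_{i=1}^b(1-\varphi/\psi_i)^2$ satisfies $\chi(0)=0$, $\chi(\psi_i)=1$, $\chi'(\psi_i)=0$ and $\chi(1)\approx1$. Let $p(t)$ have bounded degree and coefficients, with $p(0)=0$, $p'(\tau_i)=0$ for all $i$, and $p(1)\not\approx0$. Then
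$$P=p(t)+p'(0)\,t\,(\chi(\varphi)-1)\tag{3.4}$$
is good and has weight at most $\max\{l\deg p,\ l+2ba\}$.

*Case $b=1$.* We drop the index of $\tau_1$ and $\psi_1$.

(a) If $\psi\approx1$ and $\tau\not\approx\frac12$, use (3.4) with $p'=\nu_1$. The weight is $l+\bar l$, which gives $O_1$.

(b) If $\psi\approx1$ and $\tau\approx\frac12$, the witnesses $Z_1L_1$ and $L_1$ have costs $2l+a$ and $l$. This gives $O_1'$.

(c) If $z_1$ is outer, take $\varphi G_1$, of weight $2a$, as the second witness. To obtain $O_1'$ we need an element of $\mathcal N_{j+2}$ of cost $\max\{2l+a,4a\}$. If $l\ge2a$, use $t\varphi G_1^2$, of weight $l+3a$. If $\tau=0$, use $t^2$. So assume $l<2a$ and $\tau\ne0$, and put $s=\psi/\tau$.

If $s\not\approx1$, use $Z_1(sT-\Phi)/(s-1)$, of cost $2l+a$. If $s\approx1$ and $\psi\not\approx\frac23$, use
$$P=\frac{s\psi t^2-2t\varphi(2\psi-\varphi)}{1+|\psi|}.$$
It is good because $P(1,1)=(2-3\psi)/(1+|\psi|)+o(1)$, and its weight is at most $2l+a$.

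There remains the configuration $\tau\approx\psi\approx\frac23$, which is that of Jarratt's method. Since $l<2a$, every multiple of $\Phi^2$ lies in $\mathcal N_j$. Put $\sigma=\Phi(q)$ and $\zeta=H(z_1)$.

- Suppose $\sigma$ is bounded. The gradients of $t^2$ and $t\varphi$ at $(\frac23,\frac23)$ are independent. So there are bounded $\alpha,\beta$ for which $P=\varphi^3(\varphi-\sigma)+\alpha t^2+\beta t\varphi$ has zero gradient at $(\tau,\psi)$. Then $P(T,\Phi)\in\mathcal N_{j+2}$. The limit $p(t)$ of $P(t,t)$ is a monic quartic divisible by $t^2$, with $p'(\frac23)=0$. The functional $p\mapsto p(1)-\frac34p'(\frac23)$ takes the values $0,0,\frac19$ on $t^2,t^3,t^4$. Hence $P(1,1)\approx\frac19$, and the cost is $4a$.
- Suppose $|\zeta-1|>\frac14$. By Definition 3.1(ii), $\|z_1-x^*\|>e^{-l/2}$. Choose $\|w\|\le1$ with $w^T(x^*-z_1)=e^{-l/2}$. The normalization of $T\Phi\sin^2(w^T(x-z_1))$ lies in $\mathcal N_{j+2}$ and has cost $2l+a$.
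- Suppose $|\sigma|\to\infty$ and $|\zeta-1|\le\frac14$. The functions $X=2\zeta H-H^2$ and $Y=\Phi^2G_1(\Phi)^2$ lie in $\mathcal N_j$ and have zero gradient at $z_1$. Also $X(x^*)\ge\frac12$, $X(q)\le\zeta^2$, $Y(x^*)=1$ and $Y(q)\to+\infty$. So eventually $\gamma=X(q)/Y(q)\le\frac14$. The function $X-\gamma Y$ lies in $\mathcal N_{j+2}$. Its value at $x^*$ is at least $\frac12-\gamma\ge(1+|\gamma|)/5$, and its norm is $O((1+|\gamma|)e^{4a})$. Its normalization has cost $4a$.

*Case $b=2$.* If $z_1$ is as in (a), then $Z_2$ has cost $l+\bar l$, and the witnesses $Z_2^2$ and $Z_2$ give $O_2'$. Otherwise $z_1$ is outer, or it is middle with $\tau_1\approx\frac12$. Four possibilities remain.

- Both points are outer. The witnesses $t\varphi G_1^2G_2^2$ and $\varphi G_1G_2$ have weights $l+5a$ and $3a$. This gives $O_2'$.
- One point $z_i$ is middle and the other, $z_k$, is outer. The witnesses $tL_iG_iG_k^2$ and $L_iG_k$ have weights $3l+2a$ and $l+a$. This gives $O_2'$.
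- The point $z_1$ is outer and $z_2$ is central. Take $P=G_1^2\,(t^2-\alpha t\varphi-\beta t\varphi^2)$. The gradients of $G_1^2t\varphi$ and $G_1^2t\varphi^2$ at $(1,1)$ are bounded and have determinant 1. So there are bounded $\alpha,\beta$ with $\nabla P(\tau_2,\psi_2)=0$. The $t$-derivative gives $\alpha+\beta\approx2$, whence $P(1,1)\approx-1$. The weight is $\max\{2l+2a,l+4a\}$, which gives $O_2$.
- No point is outer, and $\tau_1\approx\frac12$. If $\tau_2$ is bounded, use (3.4) with $p'=(t-\tau_1)(t-\tau_2)$. Then $p(1)\approx\frac1{12}$ and the weight is $\max\{3l,l+4a\}$, which gives $O_2$. If $|\tau_2|\to\infty$, use $p'=(t-\tau_1)^2\nu_2$. Then $|p(1)|\approx\frac1{12}$ and the weight is $\max\{4l,l+4a\}$. With the second witness $L_1G_2$ this gives $O_2'$.

*Case $b=3$.* If all points are middle, use (3.4) with $p'=(\nu_1\nu_2\nu_3)^2$, and take $L_1G_2G_3$ as the second witness. This gives $O_3'$.

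If no point is outer and some $z_i$ is central, use $p'=(\tau_i-t)\prod_{k\ne i}\nu_k^2$. Its limit is nonzero and is nonnegative on $[0,1]$, so $p(1)\not\approx0$. The weight is $\max\{6l,l+6a\}$, which gives $O_3$.

Now let some point be outer, and let $d$ be the number of central points. Put
$$X(t)=t\prod_{\text{middle}}G_i^2,\qquad Y(\varphi)=\varphi\prod_{\text{outer}}G_i^2.$$
We seek a polynomial $R$ of degree at most $d$ such that $R(1)=1$ and $\prod_{\text{central}}(t-\tau_i)$ divides $(XR)'$. This is a square linear system that depends continuously on the data. In the limit it says that $XR\equiv1$ modulo $(t-1)^{d+1}$, which has a unique solution because $X(1)=1$. Hence $R$ exists and has bounded coefficients. Choose $\tilde R(\varphi)$ in the same way for $Y$ and the central $\psi_i$.

The product $XRY\tilde R$ is good. Its weight is at most $l+a$, plus $2a$ for each outer point, $2l$ for each middle point and $l+a$ for each central point. Since one point is outer, the total is at most $5l+3a$. This gives $O_3$.

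*Case $b\ge4$.* No compactness is needed here. Put
$$p(t)=\int_0^t s\prod_{i=1}^b\nu_i(s)^2\,ds.$$
This polynomial is divisible by $t^2$, has degree $2b+2$ and satisfies $p'(\tau_i)=0$. The absolute values of its coefficients sum to at most 1. The integral $\int_0^1\log|\nu_i|$ is bounded below uniformly in $\tau_i$, so Jensen's inequality gives $p(1)\ge e^{-O(b)}$.

Hence $p(T)/p(1)\in\mathcal N_{j+1+b}$ has cost at most $(2b+2)(l+\Delta_{j+1})+O(b)$. It is within $\frac14$ of 1 on a ball about $x^*$ of radius $e^{-l-\Delta_{j+1}-O(b)}$. Take $Z_b$ as the second witness. Its cost is bounded through row 3 if $b=4$, and through the same explicit estimate with $b-1$ if $b\ge5$. This gives $O_b$ with a constant independent of $b$. □

**Lemma 3.3.** *For every $N\ge1$ there are $\mu\ge E>1$ with $E^N\mu=\Lambda_N$, and a finite, monotone, sublinear function $V$ on $[0,\infty)^2$ with $V(l,a)\ge l$, such that*
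$$V(O)\le E\mu^b\,V(l,a)$$
*whenever $l\ge a\ge0$ and $O$ is an outcome in row $b$ of Table 2.*

*Proof.* By homogeneity we may assume $V(l,a)\le1$. Inequalities between pairs are componentwise. We first treat $O_0,O_1,O_1',O_2'$.

*The case $N=1$.* Take $E=\sqrt2$, $\mu=\sqrt3$ and
$$V(l,a)=\max\{l,\ (l+a)/\sqrt2,\ \sqrt3\,a\}.$$
Then
$$l\le1,\qquad a\le1/\sqrt3,\qquad l+a\le\sqrt2,\qquad l+\bar l\le2.\tag{3.5}$$
This gives $V(O_0)\le\sqrt2$, $V(O_1)\le V(2,\sqrt2)=\sqrt6$ and $V(O_2')\le V(4,2)=3\sqrt2$. The components of $O_1'$ are at most $1+\sqrt2$ and $2/\sqrt3$. Their sum is at most $\max\{3l+a,\ 2l+3a,\ 6a\}\le2\sqrt3$. Hence $V(O_1')\le\sqrt6$.

*The case $N\ge2$.* Let $\lambda=\Lambda_N$ and put
$$\kappa=1-\frac2\lambda=\lambda-N-1,\qquad E=1+\frac1{\lambda-2/\lambda},\qquad \mu=\frac\lambda{E^N},\qquad\Gamma=E\mu.$$
For integers $p\ge0$ let $W_p(l,a)=(l+(p+\kappa)a)/E^p$, and define
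$$V(l,a)=\max\Big\{2l/\mu,\ 2a,\ \sup_{p\ge0}W_p(l,a)\Big\}.$$
Put $y_p=p+\kappa+2$, so that $y_{N-1}=\lambda$. Since $(\lambda+1)/\lambda\le E\le\lambda/(\lambda-1)$, we have $\Gamma=\max_p y_p/E^p$. As $N$ grows, $\kappa$ increases and $E$ decreases, so $\Gamma$ and $\mu$ increase. The values at $N=2$ give
$$\kappa\ge\sqrt2-1,\qquad E\le1.354,\qquad\Gamma\ge2.52,\qquad\mu\ge1.86,$$
and for $N\ge3$ we have $\mu\ge2.37$. In particular $V(2,1)=\Gamma$.

The assumption $V(l,a)\le1$ implies $l+(\sqrt2-1)a\le1$ and $l+\sqrt2a\le1.354$. Combining these with the weights $\sqrt2-1$ and $2-\sqrt2$ bounds $l+a$. Altogether,
$$l\le\min\{1,\mu/2\},\qquad a\le\tfrac12,\qquad l+a\le1.21,\qquad l+\bar l\le\mu.\tag{3.6}$$
It follows that $V(O_2')=(l+\bar l)\Gamma\le E\mu^2$. By (3.6), the first two terms in $V$ are at most $E$ at $O_0$, and at most $\Gamma$ at $O_1$ and $O_1'$. Also $W_p(O_0)=EW_{p+1}(l,a)\le E$. It remains to bound $W_p$ by $\Gamma$ at $O_1$ and $O_1'$.

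Let $\bar l=l$. Then $E^pW_p(O_1)=y_pl+(y_p-2)a$. If $p\le N-1$, then $y_p-2\le\kappa y_p$, so $W_p(O_1)\le y_p/E^p\le\Gamma$. If $p=N-1+i$ with $i\ge1$, then
$$\begin{aligned}y_pl+(y_p-2)a&=\Big(y_p-\frac{2i}\lambda\Big)W_0(l,a)+\frac{2i}\lambda EW_1(l,a)\\&\le\lambda+i+\frac{2i}\lambda(E-1)=\lambda\big(1+i(E-1)\big)\le\lambda E^i,\end{aligned}$$
so again $W_p(O_1)\le\Gamma$.

Let $\bar l=2a$. Then $O_1=l(1,1)+a(2,1)$. We have $W_0(1,1)=1+\kappa\le\mu$, and $W_p(1,1)=y_{p-1}/E^p\le\mu$ for $p\ge1$. Since $E\le1+\kappa$,
$$W_p(O_1)\le\mu(l+Ea)\le\mu EW_1(l,a)\le\Gamma.$$

If $4a\ge2l+a$, then $O_1'=2a(2,1)$ and $V(O_1')\le\Gamma$. Otherwise $O_1'=O_1+(l+a-\bar l)(1,-1)$, so $W_p(O_1')\le W_p(O_1)$ for $p\ge1$. The remaining value is $W_0(O_1')=2l+a+\kappa\bar l$. If $\bar l=l$, it is at most $(2+\kappa)(l+\kappa a)\le y_0\le\Gamma$, because $\kappa(2+\kappa)\ge1$. If $\bar l=2a$, it equals $2W_0(l,a)+a\le2.5<\Gamma$.

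*The remaining outcomes.* Let $N\ge3$. By monotonicity, $V(l',a')\le\Gamma\max\{l'/2,a'\}$. By (3.6), this maximum is at most $2.21$ for $O_2$, at most $4$ in row 3, and at most $2b$ in the rows $b\ge4$. Each bound is below $2.37^{b-1}\le\mu^{b-1}$, as required.

For $N=1,2$ and $b\le4$, (3.5) and (3.6) give the bounds in Table 3.

*Table 3: The remaining checks for $N=1,2$.*

| $N$ | $O$ | Bound on $O$ | Bound on $V(O)$ | $E\mu^b$ exceeds |
|---|---|---|---|---|
| 1 | $O_2$ | (3.42, 2.42) | 4.20 | 4.24 |
| 1 | $O_3$ | (6.25, 4) | 7.25 | 7.34 |
| 1 | $O_3'$ | (7, 3) | 7.08 | 7.34 |
| 1 | $O_4$ | (10, 7) | 12.13 | 12.72 |
| 2 | $O_2$ | (3.09, 2.15) | 4.54 | 4.70 |
| 2 | $O_3$ | (5.64, 3.74) | 8.08 | 8.75 |
| 2 | $O_3'$ | (6.58, 2.82) | 7.81 | 8.75 |
| 2 | $O_4$ | (9.4, 6.58) | 13.83 | 16.32 |

Finally, let $b\ge5$. For $N=1$ we have $V(O_b)\le2\sqrt3\,b\le\sqrt2\cdot3^{b/2}$. For $N=2$ we have $V(O_b)\le2b\Gamma\le\Gamma\mu^{b-1}$. □

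*Proof of Theorem 3.1.* We may assume that the first evaluation is a residual, since inserting one only changes $C_0$. Take $r$ from Lemma 3.1 and $E,\mu,V$ from Lemma 3.3. Put $\Pi_j=E^{N_r(j)}\mu^{N_J(j)}$, so that $\Pi_j\ge E^s\Pi_{j-s}$ for $0\le s\le j$.

Split the first $j$ evaluations into blocks, each consisting of a residual followed by $b\ge0$ Jacobians. Starting from $(0,0)$, apply Lemma 3.2 to the blocks in turn. Suppose a block leads from $(l,a)$ at time $i$ to $(l',a')$ at time $i'=i+1+b$. Lemma 3.3 and the boundedness of $(b+1)/\mu^b$ give
$$\frac{V(l',a')}{\Pi_{i'}}\le\frac{V(l,a)}{\Pi_i}+C'\Big(\frac{\Delta_{i+1}}{\Pi_{i+1}}+\frac{\Delta_{i'}}{\Pi_{i'}}\Big),$$
where $C'$ depends only on $N$. The final pair satisfies $h_j\le l\le V(l,a)$. Summing over the blocks, with $C_1=2C'$,
$$\frac{h_j}{\Pi_j}\le C_1\sum_{i=1}^j\frac{\Delta_i}{\Pi_i}.\tag{3.7}$$

Set $c=4C_1/(1-E^{-1})$ and $C_2=10C_1\sum_{i\ge1}i^2E^{-i}$. Choose $n_0\ge2$ so that $\theta=1+cE^{-n}\le2$ for $n\ge n_0$. We claim that $h_j\le C_2\theta^j\Pi_j$. This holds for $j=0$. If it holds for all indices below $j$, then (3.3) gives, for $i\le j$,
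$$\frac{\Delta_i}{\Pi_i}\le5i^2E^{-i}+\frac{C_2\theta^iE^{-n}}{1-E^{-1}}.$$
Since $\sum_{i\le j}\theta^i\le2\theta^j/(\theta-1)$, (3.7) yields $h_j/\Pi_j\le\frac12C_2+\frac12C_2\theta^j\le C_2\theta^j$. This proves the claim.

Now (3.1) follows from (3.2), because $\Pi_j\ge E^j$ absorbs the term $(j+2)\log10$. If the ratio is at most $N$, then $N_r(j)\le(N+o(1))N_J(j)$ and $j\le(N+1+o(1))N_J(j)$. Hence the order is at most $\theta^{N+1}E^N\mu=\theta^{N+1}\Lambda_N$. □

## 4 Conclusions

The quadratic rate in the theorem of Zhou and Chen can be replaced by order $\sqrt6$ with the same asymptotic numbers of evaluations, when the third derivatives are Lipschitz. With $N\ge2$ residuals per Jacobian it can be replaced by $\Lambda_N$, under their original smoothness assumption. Their global and nonzero residual results are retained unchanged. For every integer $N\ge1$, the best order that a deterministic method of ratio at most $N$ can guarantee on $\mathcal P_n$ tends to $\Lambda_N$ exponentially fast as $n\to\infty$.

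We have not determined the exact optimum for a fixed $n$, and the lower bound does not address randomized methods. The results concern exact arithmetic and evaluation counts, and no numerical experiments were carried out.
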